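\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath, amsthm, amsfonts, times}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lm}{\{\!\!\{}
\newcommand{\rmm}{\}\!\!\}}

\title{On small weights in one-dimensional MPNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With any analytic non-polynomial activation function, message-passing neural networks (MPNNs) need only one real number per node to match the Weisfeiler--Leman (WL) test. Amir et al.~(NeurIPS'23) deduced this from their finite witness theorem. Bravo, Kozachinskiy and Rojas (ICML'24) gave a direct proof, without biases, which keeps the features linearly independent over $\mathbb{Q}$.

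We give a shorter proof that uses neither linear independence nor generic weights. It is enough to make the weights of each layer, in turn, sufficiently small. The argument also covers non-analytic activations such as ELU and softsign and, with additional layers, all polynomials of degree at least two.
\end{abstract}

\section{Introduction}

Message-passing neural networks (MPNNs) are a standard tool for learning on graphs. Every node holds a feature vector. A layer combines this vector linearly with the sum of the vectors at the neighbors and applies an activation function. Xu et al.~\cite{xu} and Morris et al.~\cite{morris} showed that such a network can tell two graphs apart only if the Weisfeiler--Leman (WL) test can.

How wide must a network be to reach this limit? On graphs with $n$ nodes, the ReLU construction of~\cite{morris} has dimension $O(n)$, and the randomized one of Aamand et al.~\cite{aamand} has dimension $O(\log n)$. Amir et al.~\cite{amir} found that dimension one suffices for analytic non-polynomial activations. They rely on the universal approximation theorem and on their finite witness theorem.

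The simplest earlier proof known to us is that of Bravo, Kozachinskiy and Rojas~\cite{bravo}, who also removed the bias terms. Their invariant is that the distinct features in a layer are linearly independent over $\mathbb{Q}$. To start the induction, they invoke the independence of the square roots of primes. To continue it, they show that each rational relation holds for only finitely many weights in $[0,1]$, and then take a weight outside the countable union of these exceptional sets. We show that this invariant, and the work needed to maintain it, can be dropped.

\paragraph{Key contributions.}
\begin{enumerate}
\item We give a short, self-contained proof of the main theorem of~\cite{bravo}, for the same bias-free model and with the same number of layers.

\begin{theorem}\label{thm_main}
For every analytic non-polynomial $\ba\colon\R\to\R$, MPNNs with 1-dimensional feature vectors and activation function $\ba$ distinguish exactly the same pairs of node-labeled graphs as the WL test.
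\end{theorem}

\item The proof shows more. The layer weights can be powers of two, and only the Taylor coefficients of $\ba$ at $0$ matter, not the convergence of the series. We also obtain that an analytic activation satisfies the conclusion of Theorem~\ref{thm_main} if and only if it is not affine.
\end{enumerate}

\paragraph{Our technique.}
Independence over $\mathbb{Q}$ is an infinite list of conditions, but on two given graphs a layer forms only finitely many sums. We compare these sums directly. The difference of two sums of the form $\sum_{x\in X}\ba(\gamma x)$ behaves like its first non-zero Taylor term as $\gamma\to0$, so it is non-zero for \emph{every} small $\gamma>0$. Finitely many such requirements are automatically compatible. The next layer needs just one further property of the features, namely that they have the same sign, and this too holds for every small $\gamma$.

The resulting networks need not have the invariant of~\cite{bravo}. For $\ba(x)=1/(1+x^2)$ and rational weights, all our features are rational, so no two of them are independent over $\mathbb{Q}$.

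We borrow two devices. To find a non-zero Taylor coefficient, we use the fact that the largest term dominates a sum of high powers, as in the last step of the proof in~\cite{bravo}. To separate a node from its neighbors, we give them weights $1$ and $2$, as Kojelis and Lutz do~\cite{kojelis}. The general plan of simulating WL by sums that encode multisets is due to~\cite{xu,morris}, and power sums serve as such encodings in~\cite{zaheer,maron}.

\paragraph{Extensions and related work.}
The result of~\cite{bravo} is often quoted in a uniform form, with one network for graphs of all sizes; see the survey~\cite{kuusisto}. We derive this form in Section~\ref{sec:ext}, and the higher-order theorem of~\cite{bravo} in Section~\ref{sec:higher}. Our statements about powers of two and about polynomials are not uniform. Uniform simulation with integer weights is proved in~\cite{kojelis} for the sigmoid and related functions, assuming Schanuel's conjecture. For piecewise polynomial activations, Khalife and Basu~\cite{khalife} showed that no network of fixed size and depth matches even two WL iterations on all graphs.

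\section{Preliminaries}

A node-labeled graph $G=\langle V,E,\ell\rangle$ is a finite simple undirected graph together with a map $\ell\colon V\to L$. The set of neighbors of $v$ is $N(v)$. Multisets are written $\lm\cdots\rmm$, and sums over them count multiplicities. For a function $h$ on $V$ and a multiset $P$ of nodes, put $h[P]=\lm h(u)\mid u\in P\rmm$.

We say that $h$ \emph{determines} $h'$ if $h(u)=h(v)$ implies $h'(u)=h'(v)$. In that case $h[P]=h[Q]$ implies $h'[P]=h'[Q]$. A real function, or a collection of reals, \emph{has one sign} if its values are all positive or all negative.

\paragraph{Weisfeiler--Leman test.}
The WL labels are
\[
\phi^{(0)}(v)=\ell(v),\qquad \phi^{(t+1)}(v)=\bigl(\phi^{(t)}(v),\ \phi^{(t)}[N(v)]\bigr).
\]
Graphs with node sets $V_1$ and $V_2$ are distinguished after $T$ iterations if $\phi^{(T)}[V_1]\neq\phi^{(T)}[V_2]$. The test distinguishes them if this happens for some $T$.

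\paragraph{MPNNs.}
A $T$-layer MPNN $\mathcal N$ with 1-dimensional feature vectors and activation $\ba$ consists of a label encoding $\mathbf e\colon L\to\R$ and real weights $W_1^{(t)},W_2^{(t)}$ for $1\le t\le T$. It computes
\[
f^{(0)}(v)=\mathbf e(\ell(v)),\qquad
f^{(t+1)}(v)=\ba\Bigl(W_1^{(t+1)}f^{(t)}(v)+W_2^{(t+1)}\sum_{u\in N(v)}f^{(t)}(u)\Bigr)
\]
and outputs $\mathcal N(G)=\sum_{v\in V}f^{(T)}(v)$. It distinguishes two graphs if their outputs differ.

\paragraph{Non-polynomial analytic activation functions.}
Write $c_k=\ba^{(k)}(0)/k!$. If $\ba$ is analytic and non-polynomial, then
\begin{equation}\label{eq:inf}
c_k\neq0\quad\text{for infinitely many }k.
\end{equation}
Otherwise $\ba$ would agree with a polynomial near $0$, and hence everywhere by the identity theorem. The proof of Theorem~\ref{thm_main} needs only \eqref{eq:inf} and the following fact from calculus.

\begin{proposition}\label{prop:lead}
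Let $g$ be smooth, with some non-zero Taylor coefficient at $0$. Then, for some $\delta>0$, it has one sign on $(0,\delta)$ and one sign on $(-\delta,0)$.
\end{proposition}
\begin{proof}
If $bx^k$ is the first non-zero Taylor term, then $g(x)=bx^k(1+o(1))$ as $x\to0$.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

\begin{theorem}[Theorem~\ref{thm_main}, with the number of layers]\label{thm_layers}
Let $\ba\colon\R\to\R$ be analytic and non-polynomial. The WL test distinguishes $G_1$ and $G_2$ after $T$ iterations exactly when some $T$-layer MPNN with 1-dimensional feature vectors and activation $\ba$ distinguishes them.
\end{theorem}

In any MPNN, induction on $t$ shows that $f^{(t)}(v)$ is a function of $\phi^{(t)}(v)$, the same function for all graphs. So the output depends only on $\phi^{(T)}[V]$, which gives one direction. For the other we use a lemma, proved at the end of the section.

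\begin{lemma}\label{lem:sep}
Let $X\neq Y$ be finite multisets of reals such that $X\cup Y$ has one sign. Then $\sum_{x\in X}\ba(\gamma x)\neq\sum_{y\in Y}\ba(\gamma y)$ for all sufficiently small $\gamma>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_layers}]
Work in the disjoint union of the two graphs, with node set $V=V_1\sqcup V_2$. This changes neither WL labels nor features. Name the labels that occur by positive integers. Let $M_v$ be the multiset containing $v$ once and each neighbor of $v$ twice, and define
\begin{equation}\label{eq:net}
x^{(0)}(v)=\ell(v),\qquad f^{(t)}(v)=\ba\bigl(\gamma_t\,x^{(t)}(v)\bigr),\qquad x^{(t+1)}(v)=\sum_{u\in M_v}f^{(t)}(u).
\end{equation}
This is the MPNN with $\mathbf e(\lambda)=\ba(\gamma_0\lambda)$, $W_1^{(t)}=\gamma_t$ and $W_2^{(t)}=2\gamma_t$. We choose $\gamma_0,\gamma_1,\ldots$ in turn so that, for every $t$,
\begin{center}
$x^{(t)}$ has one sign and determines $\phi^{(t)}$.
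\end{center}

This is true for $t=0$. Assume it for $t$. By Proposition~\ref{prop:lead} and Lemma~\ref{lem:sep}, any sufficiently small $\gamma_t>0$ makes $f^{(t)}$ have one sign and gives
\begin{equation}\label{eq:key}
\sum_{u\in P}f^{(t)}(u)=\sum_{u\in Q}f^{(t)}(u)
\quad\Longrightarrow\quad x^{(t)}[P]=x^{(t)}[Q]
\quad\Longrightarrow\quad \phi^{(t)}[P]=\phi^{(t)}[Q]
\end{equation}
for the finitely many multisets $P,Q$ of at most $2|V|$ nodes. Then $x^{(t+1)}$ has one sign, and by \eqref{eq:key} the number $x^{(t+1)}(v)$ determines the multiset $\phi^{(t)}[M_v]$. This multiset determines $\phi^{(t+1)}(v)$: its only element of odd multiplicity is $\phi^{(t)}(v)$, and deleting one copy of that element and halving all multiplicities leaves $\phi^{(t)}[N(v)]$. The induction is complete.

Finally, if $\phi^{(T)}[V_1]\neq\phi^{(T)}[V_2]$, then \eqref{eq:key} with $t=T$, $P=V_1$ and $Q=V_2$ shows that the two outputs differ.
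\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Cancel common elements, so that $X$ and $Y$ are disjoint and not both empty. As a function of $\gamma$, the difference of the two sums has $k$-th Taylor coefficient $c_kp_k$ at $0$, where
\[
p_k=\sum_{x\in X}x^k-\sum_{y\in Y}y^k .
\]
Since $X\cup Y$ has one sign, it contains a unique value $z$ of largest modulus, say with multiplicity $m\ge1$. Then $p_k/z^k\to\pm m$, so $p_k\neq0$ for all large $k$. By \eqref{eq:inf}, some $c_kp_k$ is non-zero, and Proposition~\ref{prop:lead} applies.
\end{proof}

\section{Uniform simulation and other activation functions}\label{sec:ext}

Theorem~\ref{thm_main} is now proved. We record three consequences of the argument.

\paragraph{Uniform perfect simulation.}
The network \eqref{eq:net} depends on the graphs only through the values $\gamma_t$, and analyticity removes this dependence. As in the proof in~\cite{bravo}, there is one parameter per layer, with countably many exceptional values.

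\begin{corollary}
Let $\ba$ be analytic and non-polynomial, and let the labels be positive integers. Choose $\gamma_0,\gamma_1,\ldots$ in turn, each outside a certain countable set that depends on the earlier choices. Then, for every $T$ and on all graphs at once, the first $T$ layers of \eqref{eq:net} distinguish the same pairs of graphs, and of nodes, as $T$ iterations of WL.
\end{corollary}
\begin{proof}
For each $T$ and each pair of graphs or nodes distinguished after $T$ iterations, let $D(\gamma_0,\ldots,\gamma_T)$ be the difference of their outputs or features. There are countably many such functions. Each is analytic on $\R^{T+1}$, and is not identically zero by \eqref{eq:key} (for nodes, take $P$ and $Q$ to be singletons).

Suppose that $\gamma_0,\ldots,\gamma_{t-1}$ have been fixed so that each $D$ is still non-zero for some values of its remaining variables. For each $D$ involving $\gamma_t$, take such values and vary $\gamma_t$ alone. This gives a non-zero analytic function on $\R$, which has only countably many zeros. Any $\gamma_t$ avoiding all these zeros preserves the supposition. Thus every $D$ is non-zero once all its variables are fixed.
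\end{proof}

\paragraph{Non-analytic activations.}
The next statement applies to ELU, which equals $e^x-1$ for $x\le0$, and to softsign, $x/(1+|x|)$.

\begin{proposition}
Suppose that the restriction of $\ba\colon\R\to\R$ to an interval $[0,\delta]$ or $[-\delta,0]$ is smooth and has infinitely many non-zero one-sided derivatives at $0$. Then the conclusion of Theorem~\ref{thm_layers} holds, with all layer weights of the form $\pm2^{-j}$.
\end{proposition}
\begin{proof}
Give $\gamma_t$ the sign that puts $\gamma_tx^{(t)}$ on the smooth side of $0$. The one-sided Taylor formula proves Proposition~\ref{prop:lead} on that side, and Lemma~\ref{lem:sep} for $\gamma$ of that sign. The induction is unchanged. Every sufficiently small $|\gamma_t|>0$ works, so we may take a power of two.
\end{proof}

\paragraph{Polynomial activations.}
Theorem~\ref{thm_main} places no bound on the number of layers. This allows its hypothesis to be weakened to an optimal one.

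\begin{proposition}
An analytic $\ba\colon\R\to\R$ satisfies the conclusion of Theorem~\ref{thm_main} if and only if it is not affine.
\end{proposition}
\begin{proof}
Only polynomials remain to be considered. Let $\ba$ have degree $d\ge2$. Step $t$ of the induction involves finitely many pairs $X\neq Y$, so there is $j\ge1$ with $p_{d^j}\neq0$ for all of them. The $j$-fold composition of $\ba$ has degree $d^j$. Hence the proof of Lemma~\ref{lem:sep} works for these pairs with this composition in place of $\ba$, and so does the rest of step $t$. The network computes the composition using $j-1$ additional layers with $W_1=1$ and $W_2=0$.

For affine $\ba$, take a well-known cospectral pair, with all labels equal: a 6-cycle together with an isolated node, and the star $K_{1,3}$ with each edge subdivided once. WL distinguishes them by their degrees. Both graphs have $7$ nodes and $6$ edges, and satisfy $\sum_{u\in N(v)}\deg u=2\deg v$ at every node. By induction, $f^{(t)}(v)=\alpha_t+\beta_t\deg v$ with the same $\alpha_t,\beta_t$ in both graphs. So both outputs equal $7\alpha_T+12\beta_T$.
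\end{proof}

\section{Higher-order MPNN and WL tests}\label{sec:higher}

Fix $k\ge2$. Labels and features now live on tuples $\mathbf v\in V^k$. Let $N_i(\mathbf v)$ consist of the tuples that agree with $\mathbf v$ outside coordinate $i$. The $k$-order non-folklore WL test and the corresponding MPNNs use the updates
\begin{align*}
\phi^{(t+1)}(\mathbf v)&=\bigl(\phi^{(t)}(\mathbf v),\ \phi^{(t)}[N_1(\mathbf v)],\ldots,\phi^{(t)}[N_k(\mathbf v)]\bigr),\\
f^{(t+1)}(\mathbf v)&=\ba\Bigl(W_0^{(t+1)}f^{(t)}(\mathbf v)+\sum_{i=1}^kW_i^{(t+1)}\sum_{\mathbf u\in N_i(\mathbf v)}f^{(t)}(\mathbf u)\Bigr).
\end{align*}
The test compares the multisets $\phi^{(T)}[V^k]$, and the network outputs the sum of $f^{(T)}$ over $V^k$.

\begin{theorem}[\cite{bravo}]
For every analytic non-polynomial $\ba$, the $k$-order MPNNs with 1-dimensional feature vectors and activation $\ba$ distinguish the same pairs of graphs as the $k$-order non-folklore WL test.
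\end{theorem}
\begin{proof}
Repeat Section~\ref{sec:proof} on $V_1^k\sqcup V_2^k$, with the positional weights of~\cite{bravo}. That is, let $B=1+\max(|V_1|,|V_2|)$, and form $M_{\mathbf v}$ from one copy of $\mathbf v$ and $B^i$ copies of $N_i(\mathbf v)$ for each $i$. Then \eqref{eq:net} is a $k$-order MPNN with $W_i^{(t)}=\gamma_tB^i$. Require \eqref{eq:key} for $P,Q$ among the finitely many multisets $M_{\mathbf v}$, $V_1^k$ and $V_2^k$.

Write the multiplicity of a label in $\phi^{(t)}[M_{\mathbf v}]$ in base $B$. Its digits count the occurrences of that label in $\{\mathbf v\},N_1(\mathbf v),\ldots,N_k(\mathbf v)$. So $\phi^{(t)}[M_{\mathbf v}]$ determines $\phi^{(t+1)}(\mathbf v)$, and the rest of the proof is unchanged.
\end{proof}

\section{Conclusion and future work}

On any given pair of graphs, one-dimensional MPNNs match the WL test because a small weight lets the Taylor expansion of the activation detect a difference in power sums. No arithmetic property of the features is needed.

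Two questions are not addressed by this argument. The first is how small the weights must be. The experiments in~\cite{bravo} suggest that $O(\log n)$ bits of precision suffice on random graphs, while we prove no bound. The second is whether all layers can share one value of $\gamma$. Like the proof in~\cite{bravo}, ours chooses a new value for each layer. For the sigmoid and related functions, shared weights suffice under Schanuel's conjecture~\cite{kojelis}, and an unconditional proof would be of interest.

\end{document}
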